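\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\numberwithin{equation}{section}

\begin{document}

\title{The limits of moment criteria for recurrence of multiuser Aloha}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the $M$ user Aloha network with independent i.i.d.\ batch arrivals, single packet transmissions and a fixed common attempt probability $p$. We show that the best criterion for positive recurrence in terms of the arrival rates loses, in the worst case, a factor
\[
\exp\sqrt{2\log\tfrac{1}{1-p}\,\log M}
\]
in throughput, up to constants depending on $p$. We give an explicit criterion with this loss. For large $M$ we also show that knowing all the moments of the arrivals does not reduce the order of the loss.

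\vspace{0.1in}\noindent\textbf{Key words:} Multiuser Aloha, positive recurrence, moment criteria, batch arrivals.

\vspace{0.1in}\noindent\textbf{AMS 2000 Subject Classification:} Primary: 60J10, 60K25; Secondary: 90B15.
\end{abstract}

\section{Introduction}

Suppose that $M$ buffered users share a collision channel by slotted Aloha. Ganesan~\cite{gan} gave one condition on the arrival rates for positive recurrence and another for transience. Other bounds in terms of the rates appear in \cite{tm,re,le,km}. For $M\ge3$ the exact stability condition involves the arrival distributions~\cite{sz}, although this dependence disappears as $M\to\infty$ when the attempt probabilities are of order $1/M$~\cite{bmp}. In this paper we ask how far conditions on rates, or on moments, can be improved. For a fixed common attempt probability we determine the unavoidable loss up to a constant factor.

\subsection*{Channel Model}

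We use the single packet model of~\cite{gan} with a common attempt probability $p\in(0,1)$. Write $[m]=\{1,\ldots,m\}$. In slot $n$, user $i\in[M]$ receives $A_i(n)$ packets and has an attempt variable $W_i(n)\in\{0,1\}$ of mean $p$. All these variables are independent, and $A_i(1),A_i(2),\ldots$ are copies of a nonnegative integer variable $A_i$ with
\begin{equation}\label{law}
\lambda_i=\E A_i\in(0,1),\qquad \Pb(A_i=1)>0.
\end{equation}
A choice of distributions for $A_1,\ldots,A_M$ is called an \emph{arrival law}. Let $Q_i(n)$ be the queue length of user $i$ after $n$ slots, and let $S(n)=\{i:Q_i(n)\ge1\}$ be the set of \emph{active} users. User $i$ \emph{succeeds} in slot $n+1$ if it is the only $j\in S(n)$ with $W_j(n+1)=1$, and
\begin{equation}\label{update}
Q_i(n+1)=Q_i(n)+A_i(n+1)-\ind(Q_i(n)\ge1,\ i\text{ succeeds in slot }n+1).
\end{equation}
By (\ref{law}), the Markov chain $\underline Q(n)=(Q_1(n),\ldots,Q_M(n))$ is irreducible.

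Let $\lambda_{(1)}\ge\cdots\ge\lambda_{(M)}$ be the rates in decreasing order, and define
\begin{equation}\label{load}
\ell=\max_{1\le i\le M}\frac{\lambda_{(i)}}{p(1-p)^{i-1}},
\qquad
\varphi(M)=\exp\sqrt{2\log\tfrac1{1-p}\,\log M}.
\end{equation}
The function $\varphi$ grows faster than every power of $\log M$ and more slowly than every positive power of $M$. Below, $c,C$ and $M_0$ are positive constants that depend only on $p$.

\begin{Theorem}\label{t1}
Fix $p\in(0,1)$ and let $M\ge2$.
\begin{itemize}
\item[(a)] If $\ell\le c/\varphi(M)$, then $\{\underline Q(n)\}$ is positive recurrent for every arrival law.
\item[(b)] If $\ell>1$, then $\{\underline Q(n)\}$ is transient for every arrival law.
\item[(c)] If $M\ge M_0$, there is an arrival law with bounded batches and $\ell\le C/\varphi(M)$ for which $\{\underline Q(n)\}$ is transient.
\end{itemize}
\end{Theorem}

Part (b) is a standard outer bound (compare \cite{sz,le}), which we prove for completeness. Part (c) shows that (a) is sharp. The next result shows that the gap between (a) and (b) is real, and that higher moments do not close it.

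\begin{Theorem}\label{t2}
Fix $p\in(0,1)$ and let $M\ge M_0$. There are a number $\kappa\ge\max(1,c\varphi(M))$ and two arrival laws $(A_i)$ and $(A_i')$ such that
\begin{equation}\label{mom}
\E A_i^k=\kappa\,\E (A_i')^k<\infty\qquad\text{for all }i\in[M]\text{ and all integers }k\ge1,
\end{equation}
the network with arrivals $(A_i)$ is positive recurrent, and the network with arrivals $(A_i')$ is transient.
\end{Theorem}

If each batch of the first network is kept only with probability $1/\kappa$, its moments become exactly those of the transient network. Thus no valid criterion based on moments can certify the first network, even after its traffic has been cut by the factor $\kappa$.

For given $p$, let ${\cal R}_\forall$ be the set of rate vectors for which every arrival law gives positive recurrence, and let ${\cal R}_\exists$ be the set for which some arrival law does. The set ${\cal R}_\forall$ is the best possible sufficient condition in terms of rates.

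\begin{Corollary}\label{c1}
For fixed $p\in(0,1)$ and $M\ge M_0$,
\[
c\,\varphi(M)\le\inf\{t>0:{\cal R}_\exists\subseteq t\,{\cal R}_\forall\}\le C\varphi(M).
\]
\end{Corollary}

To compare with earlier work, take $\lambda_i=\ell\,p(1-p)^{i-1}$. The recurrence condition of~\cite{gan} then requires $\ell<(1-p)^{M-1}$. The condition of Kompalli and Mazumdar \cite[Proposition 3.1]{km} requires $\ell<1/(Mp)$, whichever ordering of the users is chosen. Theorem~\ref{t1} shows that the true threshold, uniformly over arrival laws, is of order $1/\varphi(M)$.

These are worst case statements: for particular rate vectors, such as equal rates, the earlier conditions can be better than (a). Our examples use very large batches and geometrically decreasing rates. By (b), a geometric bound on the rates is necessary for stability when $p$ is fixed. We do not prove (a) for unequal attempt probabilities, and we do not address the union of the recurrence regions over all attempt probabilities.

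The proofs use the dummy packet comparison of \cite{tm,re} and Szpankowski's idea~\cite{sz} of induction over sets of saturated users. For (a), we run this induction over a family of sets with about $\sqrt{\log M}$ nested length scales. For (c), we use about as many bursty users, each on its own time scale. The moment matching is a lattice version of a theorem of Boas~\cite{boas}. A result in a similar spirit, on two moments and the delay in the M/G/$K$ queue, is in~\cite{ghdz}.

We prove Theorem~\ref{t1} in Section~\ref{s2}, and Theorem~\ref{t2} and Corollary~\ref{c1} in Section~\ref{s3}.

\section{Proof of Theorem \ref{t1}}\label{s2}

Put
\[
r=\frac1{1-p},\qquad x=r-1,\qquad \beta=\sum_{k\ge0}r^{-k/2}.
\]
When $N$ users are active, each succeeds with probability $xr^{-N}$. Also $\varphi(M)=r^{\sqrt{2\log_rM}}$. If the rates are labelled in decreasing order, then $\ell\le\epsilon$ means that $\lambda_i\le\epsilon xr^{-i}$ for all $i$.

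For $D\subseteq[M]$, the \emph{$D$-network} is obtained by \emph{saturating} the users of $D$: we redefine $S(n)=D\cup\{i:Q_i(n)\ge1\}$ and keep (\ref{update}). The queues outside $D$ form a Markov chain by themselves. The original network is the case $D=\emptyset$.

We shall often use \emph{monotonicity}. Couple two networks through the same attempt variables. Suppose that the second has initial queues, arrivals and saturated sets at least as large as the first, where the saturated sets may change with time. Then its queues are at least as large at all times. Indeed, suppose this holds at time $n$, so that the second active set contains the first. A strict inequality between two queues cannot be reversed in one slot. If the two queues of a user are equal and nonempty, a success in the second network implies a success in the first.

\subsection*{Lower bound}

Let $\tau(D)\in[1,\infty]$ be the mean return time to the origin of the queues outside $D$ in the $D$-network, with $\tau([M])=1$. For $i\in D$ define
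\[
\rho(i,D)=\lambda_i\,\tau(D)\,r^{|D|}/x .
\]

\begin{Lemma}\label{clear}
Suppose that $i\in D$ and $\rho=\rho(i,D)<1$. Start the $D$-network with $Q_i=k$ and all queues outside $D$ empty. The mean time until queue $i$ and all queues outside $D$ are simultaneously empty is at most $k\rho/(\lambda_i(1-\rho))$.
\end{Lemma}

\begin{proof}
The visits to the origin of the queues outside $D$ cut time into cycles, whose lengths are i.i.d.\ with mean $\tau=\tau(D)$. By Wald's identity, queue $i$ receives on average $\lambda_i\tau$ packets in a cycle. If it is nonempty at the start of the cycle, it loses a packet in the first slot with probability $xr^{-|D|}=\lambda_i\tau/\rho$. Its drift over such a cycle is therefore at most $-\lambda_i\tau(1-\rho)/\rho$. So the mean number of cycles needed is at most $k\rho/(\lambda_i\tau(1-\rho))$, and Wald's identity gives the claim.
\end{proof}

\begin{Lemma}\label{rec}
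Let $D\subsetneq[M]$. For each $u\notin D$ choose a chain $D=D_0\subset D_1\subset\cdots\subset D_s$, depending on $u$, with $D_t\setminus D_{t-1}=\{i_t\}$ and $i_s=u$. Suppose that $\rho_t=\rho(i_t,D_t)<1$ for all $1\le t\le s$. Then
\begin{equation}\label{receq}
\tau(D)\le1+\sum_{u\notin D}2\rho_s\prod_{t=1}^s\frac1{1-\rho_t}.
\end{equation}
\end{Lemma}

\begin{proof}
Let $h(q)$ be the mean hitting time of the origin from $q$ for the queues outside $D$, with $h(0)=0$. Writing $A=(A_j)_{j\notin D}$, we have
\begin{equation}\label{union}
\tau(D)=1+\E h(A)\le1+\sum_{u\notin D}\sum_{k\ge1}\Pb(A_u=k)\,\E\bigl(h(A)\mid A_u=k\bigr).
\end{equation}
Fix $u$ and $k$. By independence, the other initial queues $A_j$ keep their distributions given $A_u=k$.

First run the $D_s$-network until the time $\sigma_{s+1}$ at which all queues outside $D_s$ are empty. Then, for $t=s,s-1,\ldots,1$, run the $D_t$-network until the time $\sigma_t$ at which all queues outside $D_{t-1}$ are empty. By monotonicity, the queues outside $D$ in the $D$-network are empty at time $\sigma_1$.

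Put $v_t=1+\E\sigma_t$, so that $v_{s+1}=\tau(D_s)$. By Wald's identity, the mean length of queue $i_t$ at time $\sigma_{t+1}$ is at most $\lambda_{i_t}v_{t+1}+k\ind(t=s)$. Lemma~\ref{clear} now gives
\[
v_t\le\frac{v_{t+1}+\ind(t=s)\,k\rho_s/\lambda_u}{1-\rho_t}.
\]
The conditional expectation in (\ref{union}) is thus at most $(\tau(D_s)+k\rho_s/\lambda_u)\prod_t(1-\rho_t)^{-1}$. Summing over $k$, and using $\Pb(A_u\ge1)\tau(D_s)\le\lambda_u\tau(D_s)\le\rho_s$, we get (\ref{receq}).
\end{proof}

We now choose the sets to which Lemma~\ref{rec} is applied. Let $K=\lceil\sqrt{2\log_rM}\rceil$ and define integers
\[
\Lambda_{K+1}=0,\qquad\Lambda_K=1,\qquad\Lambda_k=\lceil r^{K-k}\rceil\Lambda_{k+1}\quad(0\le k<K).
\]
Then $\Lambda_0\ge r^{K(K+1)/2}\ge M$. For $k<K$ we have $2\Lambda_{k+1}\le\Lambda_k\le2r^{K-k}\Lambda_{k+1}$, and for $k\le K$ we have $\Lambda_k\ge r^{K-k}$. Hence, for $1\le l\le K+1$,
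\begin{equation}\label{Lam}
\sum_{k=l-1}^Kr^{k-K}\Lambda_k\le4\Lambda_l+1,\qquad\Lambda_{l-1}\le1+2r\Lambda_l^2 .
\end{equation}

For a set $D$ with elements $d_1>d_2>\cdots$, put
\[
f(D)=\max\bigl(\{0\}\cup\{d_l-\Lambda_l:1\le l\le\min(|D|,K+1)\}\bigr).
\]
Call $D$ \emph{closed} if $[f(D)]\subseteq D$. The function $f$ increases with $D$. If $f(D)\le m\le M$, then $D$ has at most $K$ elements above $m$. Moreover $f(D\cup[m])\le m$, because the elements above $m$ keep their ranks. Therefore
\begin{equation}\label{closure}
D\cup[m]\text{ is closed whenever }f(D)\le m\le M.
\end{equation}

\begin{proof}[Proof of Theorem \ref{t1}(a)]
Suppose that $\lambda_i\le\theta r^{-K}xr^{-i}$ for all $i$, where $\theta\le\min(\frac18,\frac1{32}\log r)$ is a small constant depending only on $p$. We show by downward induction on $|D|$ that $\tau(D)\le2$ for every closed set $D$. Since $\emptyset$ is closed and $r^K\le r\varphi(M)$, this proves (a) with $c=\theta/r$.

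The case $D=[M]$ is trivial. Let $D\ne[M]$ be closed, and put $m=f(D)$ and $k(i)=|D\cap(i,M]|$. For $i>m$ we have $k(i)\le K$. If $k(i)=k\ge1$, then $i<d_k\le m+\Lambda_k$. As $\Lambda_0\ge M$, it follows that
\begin{equation}\label{count}
\#\{i\in(m,M]:k(i)=k\}\le\Lambda_k\qquad(0\le k\le K).
\end{equation}

Fix $u\notin D$, so that $u>m$. Put $m'=f(D\cup\{u\})$ and $g=u-m'$. The elements of $D$ above $u$ keep their ranks when $u$ is added, so $m\le m'\le u$. Form a chain by adding to $D$ the users of $(m,m']\setminus(D\cup\{u\})$ in increasing order, and finally $u$. After user $i\ne u$ is added, the set is $D\cup[i]$, of size $i+k(i)$. The last set is $D\cup\{u\}\cup[m']$, of size at most $m'+K$. All these sets are closed by (\ref{closure}). The induction hypothesis gives
\begin{equation}\label{rhos}
\rho(i,D\cup[i])\le2\theta r^{k(i)-K},\qquad\rho_s\le2\theta r^{-g}.
\end{equation}

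If $m'=m$, the chain has only one step. Suppose that $m'>m$. Let $d_1'>d_2'>\cdots$ be the elements of $D\cup\{u\}$, and choose $l\le K+1$ with $m'=d_l'-\Lambda_l$. We must have $d'_l\le u$, since otherwise $d_l'=d_l$ and $m'\le m$. So $g\ge\Lambda_l$, and $D$ has $l-1$ elements that are at least $m'$. Every $i\ne u$ added in the chain therefore has $k(i)\ge l-1$. By (\ref{Lam}), (\ref{count}) and (\ref{rhos}),
\[
\sum_{t<s}\rho_t\le2\theta\sum_{k=l-1}^Kr^{k-K}\Lambda_k\le8\theta g+2\theta .
\]
Each $\rho_t$ is at most $\frac14$, so $(1-\rho_t)^{-1}\le e^{2\rho_t}$. In both cases, the term of $u$ in (\ref{receq}) is at most
\begin{equation}\label{term}
4\theta r^{-g}e^{16\theta g+8\theta}\le4e\theta\,r^{-g/2}.
\end{equation}

It remains to sum $r^{-g/2}$ over $u$. There are three kinds of users.
\begin{itemize}
\item Those with $m'=m$ have distinct values of $g$, and contribute at most $\beta$.
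\item For a given $l$, those with $d_l'<u$ all have $m'=d_{l-1}-\Lambda_l$. They have distinct values $g\ge\Lambda_l$, and contribute at most $\beta r^{-\Lambda_l/2}$.
\item For a given $l$, those with $d_l'=u$ have $g=\Lambda_l$ and $k(u)=l-1$. By (\ref{count}) they contribute at most $\Lambda_{l-1}r^{-\Lambda_l/2}$.
\end{itemize}
The $\Lambda_l$ are distinct nonnegative integers. By (\ref{Lam}), the total is at most
\[
C_0=\beta+\sum_{g\ge0}(\beta+1+2rg^2)r^{-g/2},
\]
which depends only on $p$. Lemma~\ref{rec} and (\ref{term}) give $\tau(D)\le1+4e\theta C_0$. This is at most $2$ when $\theta\le1/(4eC_0)$.
\end{proof}

\subsection*{Upper bound}

In this subsection the condition $\Pb(A_i=1)>0$ is dropped until the last step. For a network with a fixed, possibly empty, saturated set, define
\[
I(n)=\sum_{t=0}^{n-1}r^{-|S(t)|},\qquad a=\lim_{n\to\infty}\E_0\,r^{-|S(n)|},
\]
where $\E_0$ refers to empty initial queues. By monotonicity these expectations decrease in $n$, so $a$ exists and is bounded by each of them.

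The number of departures from queue $i$ in $n$ slots equals $x\sum_{t<n}r^{-|S(t)|}\ind(Q_i(t)\ge1)+Z_i(n)$, where $Z_i$ is a martingale with increments bounded by $1$. Thus
\begin{equation}\label{path}
Q_i(n)\ge Q_i(0)+\sum_{t=1}^nA_i(t)-xI(n)-Z_i(n).
\end{equation}

\begin{Lemma}\label{idle}
The following hold in the $D$-network.
\begin{itemize}
\item[(i)] From any initial state, $\limsup_nI(n)/n\le a$ almost surely. If $xa<\lambda_i$, then $Q_i(n)\to\infty$ almost surely.
\item[(ii)] If $F\cap D=\emptyset$ and $\lambda_i>xr^{-|D|-|F|}$ for all $i\in F$, then $a\le r^{-|D|-|F|}$.
\end{itemize}
\end{Lemma}

\begin{proof}
(i) Cut time into blocks of length $T$, and empty all queues at the start of each block. This increases the increments of $I$ over the blocks and makes them i.i.d.\ with mean $\E_0I(T)$. Since $\E_0I(T)/T\to a$, the first claim follows from the strong law. The second then follows from (\ref{path}).

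(ii) For $i\in F$, consider the random walk that starts at $Q_i(0)$, gains $A_i(n)$ in slot $n$, and loses one when $i$ is the only $j\in D\cup F$ with $W_j(n)=1$. These walks have positive drift. As long as they all stay positive, they bound the corresponding queues from below. So, from a sufficiently large initial state, no queue of $F$ ever empties with probability at least $\frac12$. The empty network reaches such a state with positive probability. By monotonicity, the event that all users of $F$ are eventually always active has probability bounded away from zero, uniformly in the initial state. By L\'evy's zero--one law its probability is one, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}(b)]
Label the rates in decreasing order and choose $k$ with $\lambda_k>xr^{-k}$. Lemma~\ref{idle}(ii) with $D=\emptyset$ and $F=[k]$ gives $xa<\lambda_k$. By Lemma~\ref{idle}(i), $Q_k(n)\to\infty$.
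\end{proof}

For part (c), let $J\ge0$ be an integer to be chosen, with $J+2\le M$, and set
\begin{equation}\label{rates}
\gamma_i=r^{-J-i},\qquad\lambda_i=x\gamma_i,
\end{equation}
so that $\ell=r^{-J}$. Users $1,\ldots,M-J-1$ have Bernoulli arrivals. The last $J+1$ users are saturated at first, and we release them one at a time. Each released user receives rare and very large batches. One such batch builds up many queues, which then drain one after another. Each of them lengthens the congestion by a fixed factor.

\begin{Lemma}\label{burst}
Let $0\le j\le J$, $u=M-j$ and $\delta=xr^{j-J-2}$. Fix the arrival distributions of the users below $u$, with the means (\ref{rates}). Suppose that the network with $u,\ldots,M$ saturated has $a<\gamma_d$, where $1\le d\le M-J-1$. Let $1\le m\le d$ satisfy
\begin{equation}\label{mcond}
(1+\delta)^{d-m}\ge4r^{M-d}M\log r .
\end{equation}
Let $A_u=B$ with probability $\lambda_u/B$, and $A_u=0$ otherwise. Then, for all large integers $B$, the network with only $u+1,\ldots,M$ saturated has $a\le3r^{1-m}$.
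\end{Lemma}

\begin{proof}
Note that $\delta\le x/r^2\le\frac14$. For $m\le i\le d$ put
\[
T_i=\frac{B(1+\delta)^{d-i}}{2\lambda_d},
\]
and let $\eta=1/(8\lambda_d)$ and $\zeta=\min(\frac14,\frac12x\lambda_d\eta)$. Start the new network with $Q_u(0)=B$ and all other queues empty. Let $\hat I$ be the function $I$ of the network in which $u$ is also saturated, driven by the same variables. It does not depend on $B$.

By Lemma~\ref{idle}(i), (\ref{path}) and Kolmogorov's maximal inequality, the following hold with probability tending to one as $B\to\infty$:
\begin{align}
\hat I(n)&\le\gamma_dn&&(n\ge\eta B),\label{g1}\\
Q_u(n)&\ge B-xI(n)-\zeta B&&(n\le T_m),\label{g2}\\
Q_i(n)&\ge\lambda_in-xI(n)-\zeta B&&(n\le T_m,\ i\le d).\label{g3}
\end{align}
We work on this event. For $2\le i\le d$ we have $\lambda_{i-1}-\lambda_i=x\lambda_i\ge x\lambda_d$. So (\ref{g3}) gives, for $i\le d$ and $\eta B\le n\le T_m$,
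\begin{equation}\label{busy}
I(n)\le\gamma_in\quad\Longrightarrow\quad[i-1]\subseteq S(n).
\end{equation}

We claim that, for $i=d,d-1,\ldots,m$,
\begin{equation}\label{claim}
I(n)\le\gamma_in\qquad\text{for }\eta B\le n\le T_i .
\end{equation}
Until queue $u$ empties we have $I=\hat I$. For $n\le T_d$, (\ref{g1}) gives $x\hat I(n)\le x\gamma_dT_d=B/2$. By (\ref{g2}), queue $u$ does not empty by time $T_d$. This proves (\ref{claim}) for $i=d$.

Assume (\ref{claim}) for some $i>m$, and let $n_0=\lfloor T_i\rfloor$. Let $n_0<n\le T_{i-1}$, and suppose that $I(t)\le\gamma_{i-1}t$ for $n_0\le t<n$. By (\ref{busy}), the users of $[i-2]$ are active at these times, as are the $j$ saturated users. Since $r^{2-i-j}=(\gamma_{i-1}-\gamma_i)/\delta$, we get
\[
I(n)\le\gamma_in_0+(\gamma_{i-1}-\gamma_i)\frac{n-n_0}{\delta}\le\gamma_{i-1}n.
\]
The last step uses $n\le(1+\delta)(n_0+1)\le n_0/(1-\delta)$, which holds for large $B$. Induction on $n$, and then on $i$, proves (\ref{claim}).

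Thus, with probability tending to one, all users of $[m-1]$ are active throughout $[\eta B,T_m]$. By monotonicity this holds uniformly over all initial states with $Q_u\ge B$.

Now start with empty queues. The probability that $u$ receives no batch in the first $\lfloor T_m/2\rfloor$ slots tends to
\[
\exp\Bigl(-\frac{\lambda_u}{4\lambda_d}(1+\delta)^{d-m}\Bigr)\le r^{-M},
\]
by (\ref{mcond}) and $\lambda_u/\lambda_d\ge r^{d-M}$. If a batch does arrive in these slots, the time remaining until $\lfloor T_m\rfloor$ lies in $[\eta B,T_m]$. The strong Markov property gives
\[
a\le\E_0\,r^{-|S(\lfloor T_m\rfloor)|}\le r^{1-m}+r^{-M}+o(1)\le3r^{1-m}
\]
for large $B$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}(c)]
Let $y=\sqrt{2\log_rM}$ and $J=\lfloor y\rfloor-C_2$, where $C_2$ is a positive integer chosen below. Take $M$ large, so that $0\le J\le\log M$.

With the last $J+1$ users saturated, Lemma~\ref{idle}(ii) applies to $F=[M-J-1]$, because $\gamma_{M-J-1}=r^{1-M}$. Hence $a\le r^{-M}<\gamma_d$ for $d=M-J-1$.

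Apply Lemma~\ref{burst} for $j=J,J-1,\ldots,0$, each time with the largest integer $m\le d$ that satisfies (\ref{mcond}). Fix an integer $h$ with $r^{h-1}>3$. The conclusion of the lemma gives $a<\gamma_{d'}$ with $d'=m-J-h$, and we continue with $d'$ in place of $d$.

We must check that these indices stay positive. Put $L=M-d+\log M$ and $L'=M-d'+\log M$. Since $\log(1+\delta)\ge\delta/2$,
\[
L'\le L+1+\frac{2r^{J-j+2}}{x}\log\bigl(4r^{M-d}M\log r\bigr)+J+h\le C_1r^{J-j}L,
\]
where $C_1\ge1$ depends only on $p$. Initially $L\le3\log M$. So at every stage
\[
\log_rL\le(J+1)\log_rC_1+\frac{J(J+1)}2+\log_r(3\log M)
\le\frac{y^2}2-y\Bigl(\frac{C_2}2-\log_rC_1\Bigr)+O(\log y).
\]
Take $C_2\ge2\log_rC_1+1$. For large $M$ the right side is less than $y^2/2=\log_rM$. Hence $L<M$, and all the indices are positive.

After the last step no user is saturated, and $xa<\lambda_d$ for some $d\ge1$. By Lemma~\ref{idle}(i), $Q_d(n)\to\infty$ almost surely. Here
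\begin{equation}\label{Jbound}
r^J\ge r^{-C_2-1}\varphi(M).
\end{equation}
Finally, move a small mass from $0$ to $1$ in each arrival distribution, so that (\ref{law}) holds and $\ell\le2r^{-J}$. By monotonicity the network is transient.
\end{proof}

\section{Proof of Theorem \ref{t2} and Corollary \ref{c1}}\label{s3}

\subsection*{Nearly Bernoulli arrivals}

When almost all packets arrive singly, the factor $\varphi(M)$ in Theorem~\ref{t1}(a) is not needed.

\begin{Lemma}\label{bern}
Let $\epsilon=1/(20\beta r^2)$ and $\mu_i=\E\bigl(A_i\ind(A_i\ge2)\bigr)$. If $\lambda_i\le\epsilon xr^{-i}$ and $\mu_i\le\epsilon xr^{-2i}$ for all $i$, then $\{\underline Q(n)\}$ is positive recurrent.
\end{Lemma}

\begin{proof}
We show that $\tau([d])\le2$ for $d=M,M-1,\ldots,0$. Assume this for all indices above $d$. Lemma~\ref{rec}, with the chains $[d]\subset[d+1]\subset\cdots\subset[u]$, shows that $\tau([d])<\infty$. Consider the queues above $d$ in the $[d]$-network in their stationary regime, with packets served in order of arrival. With $\max\emptyset=0$, put
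\[
b_m=\Pb(\max S=m),\qquad\bar b_m=\Pb(\max S\ge m)\qquad(m\ge d).
\]
Since $\tau([d])=1/b_d$, we must show that $b_d\ge\frac12$.

Call a packet of user $u>d$ \emph{lone} if it is the only packet that $u$ receives in its slot, and $\max S<u$ at the start of that slot. Such a packet is at the head of its queue until it leaves. We first show that, given the past and given that $\max S=m<u$ at the start of the slot,
\begin{equation}\label{soj}
\text{the mean sojourn time of a lone packet is at most }8r^{m+2}/x.
\end{equation}

Number its arrival slot as slot $1$. List the users $j>m$, $j\ne u$, that receive a packet in slots $1,\ldots,t$, and add two copies of $m$ to the list. Let $y_1(t)\ge y_2(t)$ be the two largest entries. Then $|S(t)|\le y_2(t)+2$. Put
\[
V(t)=r^{(y_1(t)+y_2(t))/2},\qquad z(t)=\tfrac12xr^{-y_2(t)-2}\le\tfrac18 .
\]
Adding user $y_2(t)+k$ to the list raises $y_1+y_2$ by at most $k$. The conditional mean of $V(t+1)/V(t)$ is therefore at most
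\[
\prod_{k\ge1}\bigl(1+\epsilon xr^{-y_2(t)-k}r^{k/2}\bigr)\le\exp\bigl(\epsilon\beta xr^{-y_2(t)}\bigr)\le e^{z(t)} .
\]
In particular, $\E V(1)\le2r^m$. If the packet is present at time $t\ge1$, it leaves in the next slot with probability at least $2z(t)$, independently of the arrivals in that slot. Now $e^z(1-2z)\le1-z/2$ for $0\le z\le\frac18$, and $z(t)V(t)/2\ge x/(4r^2)$. So while the packet is present, $V(t)\ind(\text{packet present at time }t)$ has drift at most $-x/(4r^2)$. This proves (\ref{soj}).

By (\ref{soj}) and stationarity, the probability that user $u$ holds a lone packet is at most $\lambda_u\sum_{m=d}^{u-1}8b_mr^{m+2}/x$. The other packets of user $u$ arrive at rate at most $\lambda_u\bar b_u+\mu_u$. When $\max S=u$ and $u$ holds no lone packet, one of these other packets leaves with probability at least $xr^{-u}$. Comparing their arrival and departure rates, we obtain
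\begin{equation}\label{bal}
b_u\le\epsilon\bar b_u+\epsilon r^{-u}+8\epsilon r^2\sum_{m=d}^{u-1}r^{m-u}b_m\qquad(u>d).
\end{equation}
Let $G=\sum_{m\ge d}r^{(m-d)/2}b_m\ge1$. Multiplying (\ref{bal}) by $r^{(u-d)/2}$ and summing over $u>d$ gives
\[
G-b_d\le\epsilon\beta G+\epsilon\beta+8\epsilon r^2\beta G\le10\epsilon\beta r^2G=G/2 .
\]
Hence $b_d\ge G/2\ge\frac12$.
\end{proof}

\subsection*{Matching the moments}

\begin{Lemma}\label{boas}
Let $\eta>0$, and let $c_1=0,c_2,c_3,\ldots$ be real numbers. There is a signed measure $\xi$ on $\{1,2,\ldots\}$, with all absolute moments finite, such that $\sum_nn|\xi(n)|\le\eta$ and $\sum_nn^k\xi(n)=c_k$ for all $k\ge1$.
\end{Lemma}

\begin{proof}
Write $\delta_n$ for the unit mass at $n$. For $k\ge2$ let
\[
\xi_k=\frac{e_k}{k!\,N_k^k}\sum_{j=1}^k(-1)^{k-j}\binom kj\delta_{jN_k}.
\]
By the formula for $k$th differences, the moments of $\xi_k$ of orders $1,\ldots,k-1$ vanish, and its $k$th moment is $e_k$. Successively choose $e_k$ so that $\xi_2+\cdots+\xi_k$ has $k$th moment $c_k$, and then the integer $N_k$ so large that $\sum_nn^{k-1}|\xi_k(n)|\le\eta2^{-k}$. The sum $\xi=\sum_{k\ge2}\xi_k$ has the required properties.
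\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Take the arrival law with rates (\ref{rates}) constructed in the proof of Theorem~\ref{t1}(c), before the final modification. Let $\nu_i$ be the restriction of its $i$th distribution to $\{1,2,\ldots\}$. With $\epsilon$ as in Lemma~\ref{bern}, put
\[
\kappa=\tfrac12\epsilon r^J,\qquad\hat\nu_i=\tfrac12\epsilon xr^{-i}\delta_1,\qquad\eta=\tfrac14\epsilon xr^{-2M}.
\]
By (\ref{Jbound}), $\kappa\ge\max(1,c\varphi(M))$ for large $M$.

The signed measure $\kappa\nu_i-\hat\nu_i$ has finite support and first moment zero. Lemma~\ref{boas} gives a signed measure $\xi_i=\xi_i^+-\xi_i^-$ with the same moments of all orders $k\ge1$ and with $\sum_nn|\xi_i(n)|\le\eta$. Define the distributions of $A_i$ and $A_i'$ on $\{1,2,\ldots\}$ to be
\[
\hat\nu_i+\xi_i^++\eta\delta_1\qquad\text{and}\qquad\nu_i+\kappa^{-1}(\xi_i^-+\eta\delta_1)
\]
respectively, and put the remaining mass at $0$. Then (\ref{mom}) holds. We have $\E A_i\le\epsilon xr^{-i}<1$, so both are probability distributions satisfying (\ref{law}).

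Since also $\E(A_i\ind(A_i\ge2))\le\eta$, the first network is positive recurrent by Lemma~\ref{bern}. The arrivals $A_i'$ stochastically dominate those of a network in which some queue tends to infinity almost surely. The second network is therefore transient.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c1}]
If $\lambda\in{\cal R}_\exists$, then $\ell\le1$ by Theorem~\ref{t1}(b). So $c\lambda/\varphi(M)\in{\cal R}_\forall$ by Theorem~\ref{t1}(a), which gives the upper bound.

For the lower bound, let $\lambda=(\E A_i)\in{\cal R}_\exists$ be as in Theorem~\ref{t2}, and let $t\le\kappa$. If $\lambda/t\in(0,1)^M$, we can move mass from $0$ to $1$ in each $A_i'$ until the rates equal $\lambda/t$. The resulting network is transient by monotonicity. Hence $\lambda\notin t\,{\cal R}_\forall$ for every $t\le\kappa$.
\end{proof}

\end{document}
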